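# Minimal Dissipation of Blind Switching in Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associative memory that recalls a new pattern must also leave the pattern it was holding. We determine the least dissipation of such a switch for a dense network of $N$ binary neurons with interactions of order $k\ge3$, random patterns, and Glauber dynamics at fixed couplings and temperature. The controller may use arbitrary fields, measurements, feedback and computation. It is not told the old pattern, and it pays for its own entropy production and reset. Suppose that the load is $p=o(N^{k-1})$, that retrieval states exist, and that the cue has corruption fraction below $1/2$. Taking $N\to\infty$ and then the duration $T\to\infty$, the minimal dissipation per neuron is asymptotic to

$$\frac{k}{2(k-2)}\left(\frac{2}{k(k-2)\beta^2\,T}\right)^{1/(k-1)} .$$

An idealized fast feedback controller approaches this value. The usual $1/T$ law therefore fails, and the decay becomes slower as $k$ increases. A lower bound $cN(1+T)^{-1/(k-1)}-C\ln N$ holds for every size, duration and load. Without feedback, at fixed load and as $N\to\infty$, the cost per neuron stays above a positive constant however slowly the network is driven.

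## I. Introduction

Associative memories store patterns as minima of an energy and recover them by relaxation [1]. Dense associative memories (DenseAMs) replace pairwise interactions by interactions of order $k$, which raises the capacity of $N$ neurons from order $N$ to order $N^{k-1}$ [2,3]. It is natural to ask what this capacity costs when the network is a physical device.

Rooke, Krotov, Balasubramanian and Wolpert [4] brought stochastic thermodynamics to this question. They computed, in mean field theory, the work needed to drive a DenseAM through a sequence of memories with corrupted cues. For one family of pulses they found that higher order networks dissipate more. They expected this ordering to survive optimization, and they left the optimal control problem open. They also observed that networks with $k\ge3$ have an attractor at zero alignment.

We show that the flat landscape around this attractor sets the optimal cost, and that the expensive part of a switch is leaving the old memory. Our controllers are *blind*: like the pulses of [4], their program does not contain the pattern currently held. They are free to measure it, but must then dispose of the record. A nearly reversible way of doing so, run backwards, would find the pattern from no cue, and a flat landscape makes that slow.

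There are three results, all for $k\ge3$ and blind controllers. **(1)** Below saturation, we find the minimal cost of slow switching in large networks, including the leading constant. It scales as $NT^{-1/(k-1)}$, which confirms in this setting the ordering expected in [4]. **(2)** Up to an additive $O(\ln N)$, a lower bound of the same order holds for all $N$, $T$ and loads. **(3)** At fixed load and as $N\to\infty$, driving without feedback costs at least the free energy barrier around the zero alignment state, for every duration.

Under full control, finite time erasure exceeds Landauer's bound [5] by a term of order $1/T$ [6,7]. Wu, Chen and Quan [8] found an exponent $2/3$ at a first order transition, for a prescribed linear ramp rather than an optimum over controllers. The costs of not knowing a distribution or a parameter are studied in [9,10]. Closest in spirit are [11,12], where limits on computation or learning raise the cost of erasing quantum states. Our controller has unlimited computing power, and the limit comes from the dynamics of the network. Flatness near zero alignment is also what slows gradient methods in tensor PCA [13].

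Our lower bounds build on information flow [14] and on bounds for currents in terms of entropy production [15]. The optimal controller borrows from integral feedback in sensory adaptation [16] and from escorted driving [17]. We analyze it by the relative entropy method [18].

Section II defines the model and Sec. III states the results. Section IV proves the lower bounds, Sec. V constructs the optimal strategy, and Sec. VI discusses the scope. The Appendix justifies the mean field limit used in Sec. V.

## II. Background

### A. Dense Associative Memory Networks

Fix an integer $k\ge3$ and an inverse temperature $\beta>0$. The patterns $\xi^1,\dots,\xi^p$, with $p\ge2$, are independent and uniform on $\{\pm1\}^N$. For a configuration $\sigma\in\{\pm1\}^N$, set

$$\phi^\mu=\frac{\xi^\mu\cdot\sigma}{N},\qquad \mathcal H=-N\sum_\mu(\phi^\mu)^k,\qquad g(\phi)=\beta k\phi^{k-1}.$$

In an external field $h_i$, neuron $i$ flips at the Glauber rate

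$$\frac12\Big[1-\sigma_i\tanh\Big(\beta h_i+\sum_\mu g_i^\mu\xi_i^\mu\Big)\Big].\tag{1}$$

Here $g_i^\mu$ is the average of $g$ over the interval, of length $2/N$, between the two values that $\phi^\mu$ takes for $\sigma_i=\pm1$. It depends on neither $\sigma_i$ nor $\xi_i^\mu$. These are exactly the rates of [4], with unit time constant.

Let $\phi_*$ be the largest solution of $\phi=\tanh g(\phi)$. When $\phi_*>0$, the *retrieval state* $\Pi_\mu$ is the product law with $\mathbb E\sigma_i=\phi_*\xi_i^\mu$. The cue $\zeta$ is obtained from $\xi^2$ by flipping each bit independently with probability $\gamma$.

### B. Stochastic Thermodynamics of Control

A controller has a state $y$ in a finite set of any size. Write $z=(\sigma,y)$. During $[0,T]$ it may act in three ways.

1. It applies fields $h_i$ that depend on $y$, on time, and on the neurons other than $i$.
2. It makes jumps $y\to y'$ at rates that depend on $\sigma$ and time. A jump is possible exactly when its reverse is.
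3. At finitely many prescribed times it performs an instantaneous *operation*, which is a stochastic kernel $K(z'|z)$ that leaves $\sigma$ unchanged.

We assume that $[0,T]$ splits into finitely many intervals, on each of which the set of possible jumps is constant and the fields and logarithms of nonzero rates are bounded and continuous.

Heat is measured in units of $1/\beta$. A jump of a neuron or of the controller releases the logarithm of the ratio of its rate to the reverse rate. An operation releases a heat $Q(z,z')$ subject to

$$\sum_z K(z'|z)\,e^{-Q(z,z')}\le1\qquad\text{for all }z'.\tag{2}$$

This is Turgut's form of Landauer's principle [19]. We admit every operation that obeys (2), which idealizes a controller much faster than the neurons.

The controller is **blind** if its fields, rates, kernels and heats do not depend on $\xi^1$. They may depend on $\zeta$ and even on $\xi^2,\dots,\xi^p$.

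Let $\Xi$ denote the patterns and the cue, let $Q$ be the total heat, and let $H$ be Shannon entropy. The entropy production is

$$\Sigma=\mathbb EQ+H(z_T|\Xi)-H(z_0|\Xi).$$

A *switch* starts in $\Pi_1\otimes\nu$ and aims at $\Pi_2\otimes\nu$, where $\nu$ is a resting law of the controller that does not depend on $\Xi$. Its cost is

$$\mathcal W=\Sigma+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_T|\Xi)\,\big\|\,\Pi_2\otimes\nu\big).\tag{3}$$

The second term vanishes if the target is met. Otherwise it charges for incomplete recall or incomplete reset.

Our lower bounds apply to the smaller *cost of forgetting*,

$$\mathcal C=\Sigma+I(\xi^1;z_T\,|\,\zeta,\xi^2,\dots,\xi^p).\tag{4}$$

We have $\mathcal C\le\mathcal W$ because the target in (3) does not depend on $\xi^1$.

## III. Tradeoffs Between Speed and Dissipation

Let $\mathcal W_*(N,T)$ be the infimum of $\mathcal W$ over blind controllers.

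**Theorem 1.** *Let $k\ge3$, $\phi_*>0$, $\gamma<1/2$ and $2\le p=o(N^{k-1})$. As $T\to\infty$, both $\liminf_{N}\mathcal W_*/N$ and $\limsup_{N}\mathcal W_*/N$ equal*

$$(1+o(1))\,\frac{k}{2(k-2)}\left(\frac{2}{k(k-2)\beta^2T}\right)^{1/(k-1)}.\tag{5}$$

*The lower bound holds at every load. The upper bound is achieved by controllers that are given only the cue.*

For $k=3$, expression (5) is asymptotic to $\beta^{-1}\sqrt{3/(2T)}$.

**Theorem 2.** *Let $k\ge3$, $\beta>0$ and $r_0>0$. There are $c,C>0$, depending only on these three numbers, with the following property. Take any $N\ge2$, any load, any $T$ and any blind controller. If the initial law, which may depend arbitrarily on $\Xi$, gives $|\phi^1|\ge r_0$ with probability at least $1/2$, then*

$$\mathcal C+C\ln N\ \ge\ c\,N(1+T)^{-1/(k-1)}.$$

Equivalently, $(1+T)(\mathcal C+C\ln N)^{k-1}$ is at least a constant times $N^{k-1}$, the order of the storage capacity. The theorem allows the controller to start with a cue for $\xi^1$, or a perfect copy, in its state.

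**Theorem 3.** *Let $k\ge3$ and $\phi_*>0$, and fix $p$ and $T$. For switches by blind controllers that have no internal state and whose fields do not depend on $\sigma$,*

$$\liminf_{N\to\infty}\frac{\mathcal C}{N}\ \ge\ B:=\int_0^{\phi_*}\big(\operatorname{artanh}\phi-g(\phi)\big)_+\,d\phi>0 .$$

The function $\operatorname{artanh}\phi-g(\phi)$ is $\beta$ times the derivative of the single memory free energy of [4]. Thus $B$ is the barrier around the zero alignment state. By dominated convergence $B\to\ln2$ as $k\to\infty$, which is the price of erasing every neuron.

The following heuristic explains the exponent and is not used in the proofs. Suppose the controller holds a record with correlation $q$ to the old pattern. Discarding it costs about $q^2/2$ per neuron. The record can instead be returned to the network, but the network distinguishes the pattern only through a field of order $q^{k-1}$. A current $\lambda$ through the neurons gives $|\dot q|\sim\lambda q^{k-1}$ and dissipates at a rate of order $\lambda^2$. Reducing $q$ to $q_0$ and discarding the rest therefore costs about $q_0^{4-2k}/T+q_0^2$.

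The optimal value of $q_0$ will be given by

$$q_0^{2k-2}=\frac{2}{(k-2)c_*T},\qquad c_*=\beta^2k\Big(1-\frac1k\Big)^{k-1}.\tag{6}$$

In this notation the leading term of (5) is $\frac{k-1}{2(k-2)}q_0^2$.

We will repeatedly use Pinsker's inequality and the standard bounds

$$\mathbb E_PF\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F,\qquad \mathbb E\,e^{(v\cdot\xi)^2/4}\le\sqrt2 .\tag{7}$$

In the second, $\xi$ is uniform and $v$ is a unit vector.

## IV. Limits on All Control Strategies

Write $\xi=\xi^1$, $\phi=\phi^1$ and $g_i=g_i^1$. In Secs. IV A to IV D we regard the cue and the other patterns as frozen components of $y$. This leaves $\Sigma$ unchanged and turns the last term of (4) into $I(\xi;z_T)$. The argument of $\tanh$ in (1) becomes $\theta_i+g_i\xi_i$, where $\theta_i$ depends only on $y$, time and the other neurons. The load has now disappeared from the problem.

Constants $C$ in this section depend only on $k$ and $\beta$.

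### A. Conditioning on the Alignment

A controller can make the alignment fluctuate widely, so we first condition on its approximate path. Given a finite time grid, a *tube* is an event of positive probability that confines $\phi$ to prescribed sets at the grid points and on the intervals between them.

Conditioned on a tube, $(\xi,z_t)$ is still Markov. Its law $P_t$ is the normalized product of solutions of the killed forward and backward equations. Hence $P_t$ is continuous except at operations, and away from finitely many times it is $C^1$ with locally constant support. The definitions below refer to this conditioned process.

For a possible jump $e=(z\to z')$, let $\tilde e$ be its reverse and let $W(\xi,e)$ be its unconditioned rate. Let $j(\xi,e)$ be the actual probability flux, and put $\alpha(\xi,e)=P_t(\xi,z)W(\xi,e)$. Without conditioning, $j=\alpha$. With $\ell(a|b)=a\ln(a/b)-a+b$, define

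$$D=\sum_{\xi,e}\ell\big(j(\xi,e)\,|\,\alpha(\xi,\tilde e)\big),\qquad \epsilon=\sum_{\xi,e}\ell\big(j(\xi,e)\,|\,\alpha(\xi,e)\big).$$

Then

$$D-\epsilon=\sum_{\xi,e} j(\xi,e)\ln\frac{\alpha(\xi,e)}{\alpha(\xi,\tilde e)}=\frac{d}{dt}\big[H(\xi,z_t)+\mathbb EQ_t\big].\tag{8}$$

At an operation, let $P_-$ and $P_+$ be the laws before and after, and let $P(\xi,z,z')$ be the joint law. Define

$$D_{\rm op}=\mathbb E\ln\frac{P(\xi,z,z')}{P_+(\xi,z')K(z'|z)e^{-Q(z,z')}},\qquad \epsilon_{\rm op}=\mathbb E\ln\frac{P(\xi,z,z')}{P_-(\xi,z)K(z'|z)}.$$

Both are nonnegative, the first by (2). Their difference is the jump of $H+\mathbb EQ$. Finally, set

$$\mathcal D=\int D\,dt+\sum D_{\rm op},\qquad \mathcal E=\int\epsilon\,dt+\sum\epsilon_{\rm op},\qquad \mathcal I_t=N\ln2-H(\xi|z_t).$$

**Lemma 4.** *For any family of $M$ disjoint tubes $E$,*

$$\sum_E\Pr(E)\,(\mathcal D^E+\mathcal I_T^E)\le\mathcal C+1+2\ln(M+1),\qquad \sum_E\Pr(E)\,\mathcal E^E\le\ln(M+1).$$

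*Proof.* The conditioned path law has relative entropy $\ln(1/\Pr E)$ with respect to the original one. The chain rule therefore gives $\mathcal E^E\le\ln(1/\Pr E)$.

Using the unconditioned laws $P^\circ_t$, let

$$\omega=\ln P^\circ_0(\xi,z_0)+Q-\ln\big[2^{-N}P^\circ_T(z_T)\big].$$

Its unconditioned mean is $\mathcal C$. Multiplying the weight of a path by $e^{-Q}$ gives the weight of the reversed path under the reversed schedule, with operations replaced by the kernels $Ke^{-Q}$. These are substochastic by (2). Hence $\mathbb Ee^{-\omega}\le1$, as in the integral fluctuation theorem [20]. In particular $\mathcal C\ge0$, and $\mathbb E[\omega;A]\ge-1$ for every event $A$.

By (8), $\mathcal D^E-\mathcal E^E+\mathcal I_T^E$ is the conditional mean of the expression defining $\omega$, with $P^\circ$ replaced by $P$. We have $P_0\le P_0^\circ/\Pr E$, and the relative entropy between the two final laws of $z$ is nonnegative. Thus

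$$\mathcal D^E+\mathcal I_T^E\le\mathbb E[\omega|E]+2\ln(1/\Pr E).$$

Now sum over $E$, using $\sum_E\Pr(E)\ln(1/\Pr E)\le\ln(M+1)$. ∎

### B. Information Flow

Fix a tube and define

$$U=\mathcal I-\beta N\,\mathbb E\phi^k,\qquad \tau_i=\tanh\theta_i,\qquad c_i(z)=\mathbb E[g_i\xi_i|z].$$

The next lemma bounds how quickly information about the old pattern can leave the network and the controller.

**Lemma 5.** *At an operation, $U$ decreases by at most $D_{\rm op}$. At a time of differentiability, suppose that $|g_i|\le G\le\eta\le1$ for all $i$ on the support of $P_t$, with $G>0$. Then, for every $\rho\in[0,1]$,*

$$-\rho\,\dot U\le(1+C\eta)\Big[D+\frac{\rho^2}4\sum_i\mathbb E(1-\tau_i^2)c_i^2\Big]+\frac C\eta\big[\epsilon+\rho^2NG^4\big].\tag{9}$$

*Proof.* Let $\bar j$ and $\bar\alpha$ be the sums of $j$ and $\alpha$ over $\xi$. Let $\bar D,\bar\epsilon,\bar D_{\rm op},\bar\epsilon_{\rm op}$ be the quantities above, computed after summing out $\xi$. By the log-sum inequality, each lies between zero and its unbarred version.

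At an operation $\phi$ does not change, so

$$U_--U_+=(D_{\rm op}-\epsilon_{\rm op})-(\bar D_{\rm op}-\bar\epsilon_{\rm op})\le D_{\rm op}.$$

*The balance equation.* Let $W_0(e)$ be the rate with $g_i$ set to zero. Define

$$\Lambda(e)=\ln\mathbb E\Big[\frac{W(\xi,e)}{W_0(e)}\,\Big|\,z\Big],\qquad f(e)=\Lambda(e)-\Lambda(\tilde e),$$

with $\Lambda=c_i=0$ when $P_t(z)=0$. Then $\bar\alpha(e)=P_t(z)W_0(e)\exp\Lambda(e)$ and $|\Lambda|\le2G$. For jumps of the controller, $f=0$.

The heat of a jump is $\ln[W_0(e)/W_0(\tilde e)]$ plus the increment of $\beta N\phi^k$. Also,

$$\bar D-\bar\epsilon=\frac{d}{dt}H(z_t)+\sum_e\bar j(e)\ln\frac{W_0(e)}{W_0(\tilde e)}+\mathcal P,\qquad \mathcal P=\sum_e\bar j(e)f(e).$$

Subtracting this from (8) gives

$$-\dot U=(D-\epsilon)-(\bar D-\bar\epsilon)+\mathcal P\le D-\bar D+\mathcal P.\tag{10}$$

*Bounding $\mathcal P$.* Put $\mathcal P'=\sum_e\bar\alpha f$ and $\mathcal V=\sum_e\bar\alpha f^2$. For all real $u$ we have $\ell(a|b)\ge au-b(e^u-1)$. Apply this in $\bar D$ with $u=\rho f/2$, using $f(\tilde e)=-f(e)$. Apply it in $\bar\epsilon$ with $u=\rho\eta f$. Since $|f|\le4G$, we obtain

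$$\bar D\ge\frac\rho2(\mathcal P+\mathcal P')-\frac{\rho^2}8e^{2G}\mathcal V,\qquad \bar\epsilon\ge\rho\eta(\mathcal P-\mathcal P')-C\rho^2\eta^2\mathcal V.$$

Divide the second inequality by $2\eta$ and add it to the first:

$$\rho\mathcal P\le\bar D+\frac{\epsilon}{2\eta}+(1+C\eta)\frac{\rho^2}8\mathcal V.\tag{11}$$

*Bounding $\mathcal V$.* Suppose that $e=(z\to z')$ flips neuron $i$. Then $W_0(e)+W_0(\tilde e)=1$ and $4W_0(e)W_0(\tilde e)=1-\tau_i^2$. Uniformly in $\theta_i$,

$$\ln\frac{W(\xi,e)}{W_0(e)}=-2\sigma_iW_0(\tilde e)\,g_i\xi_i+O(G^2).$$

With $d_i=|c_i|+CG^2$, it follows that

$$|f(e)|\le2\big[W_0(\tilde e)d_i(z)+W_0(e)d_i(z')\big].$$

By convexity of the square,

$$\mathcal V\le4\sum_{\text{flips }e}\big[\bar\alpha(e)+\bar\alpha(\tilde e)\big]W_0(\tilde e)\,d_i(z)^2.$$

Since $\ell(a|b)\ge(\sqrt a-\sqrt b)^2$, we have

$$\sum_{\xi,e}\Big(\sqrt{\alpha(\xi,e)}-\sqrt{\alpha(\xi,\tilde e)}\Big)^2\le2(D+\epsilon),\tag{12}$$

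and the same bound holds for $\bar\alpha$. Use $d_i\le CG$ together with

$$\bar\alpha(\tilde e)\le(1+G)\bar\alpha(e)+(1+G^{-1})\Big(\sqrt{\bar\alpha(e)}-\sqrt{\bar\alpha(\tilde e)}\Big)^2,\qquad d_i^2\le(1+\eta)c_i^2+\frac{CG^4}\eta .$$

The result is

$$\mathcal V\le(2+C\eta)\sum_i\mathbb E(1-\tau_i^2)c_i^2+\frac{CNG^4}\eta+C\eta(D+\epsilon).$$

Insert this in (11), and combine with (10) and $\rho(D-\bar D)\le D-\bar D$. ∎

### C. Finite Networks

*Proof of Theorem 2.* Let $r=c_0(1+T)^{-1/(2k-2)}$ and $G=g(3r)$. Take $c_0\le\min(r_0,1)$ small enough that $G^2(1+T)\le1$. Since $\mathcal C\ge0$, we may assume that $Nr^2\ge C_1\ln N$ for a large constant $C_1$. Then $1+T\le N^{k-1}$ and $r\ge2N^{-1/2}$.

Choose a grid $t_0,\dots,t_M$ of mesh at most $r/4$, with $M\le5N^k$. The total flip rate is at most $N$. By a Poisson tail bound, with probability at least $1-Me^{-Nr/12}\ge3/4$, the alignment varies by at most $r$ in every grid interval.

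Let $E_l$ be the event that $t_l$ is the last grid point with $|\phi|\ge r$ and, if $l<M$, that $|\phi|\le2r$ throughout $[t_l,T]$. These events are disjoint and have total probability at least $1/4$. Those of positive probability are tubes.

Condition on one of them. At time $t_l$, the law of $\xi$ given $z$ is supported on a set of uniform measure at most $2e^{-Nr^2/2}$. Therefore

$$\mathcal I_{t_l}\ge Nr^2/2-\ln2.$$

After $t_l$ we have $|g_i|\le G$ and $|g_i-g(\phi)|\le CG/(Nr)$. For any unit vector $v$, (7) gives

$$\big(\mathbb E[g(\phi)\,v\cdot\xi\,|\,z]\big)^2\le G^2\,\mathbb E[(v\cdot\xi)^2|z]\le4G^2\big[\mathrm{KL}(P_t(\cdot|z)\,\|\,\text{uniform})+1\big].$$

Maximize over $v$ for each $z$ and average. This yields $\sum_i\mathbb Ec_i^2\le CG^2(\mathcal I+1)$. Lemma 5 with $\rho=\eta=1$ now gives, for $t\ge t_l$,

$$\mathcal I_t\le\mathcal I_T+CNr^k+C(\mathcal D+\mathcal E)+CG^2\int_t^T(\mathcal I_{t'}+1+NG^2)\,dt'.$$

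Since $G^2T\le1$, Gronwall's inequality implies

$$\frac{Nr^2}2\le C(\mathcal D+\mathcal E+\mathcal I_T+1)+CN(r^k+G^2).$$

Because $k\ge3$, the last term is at most $Nr^2/4$ when $c_0$ is small. Average over the tubes and apply Lemma 4. ∎

### D. The Sharp Constant

*Proof of the lower bound in Theorem 1.* Fix $\eta\in(0,1/2)$. Choose $0<\phi_1<\phi_*/2$ with $\beta k\phi_1^{k-2}\le\eta/2$. Take a grid of small mesh $\delta$, and let $N\ge1/\delta$. Terms written $O(\delta)$ may depend on $\eta$ and $T$, but not on $N$ or the controller.

Consider the tubes that fix the exact alignment at each grid point, require an initial alignment of at least $\phi_*/2$, and allow a displacement of at most $4\delta$ within each interval. Their total probability tends to one by a Poisson tail bound. The logarithm of their number is $o(N)$.

Condition on such a tube and write

$$\varphi=\mathbb E\phi,\qquad x=\mathcal I/N,\qquad u=U/N,\qquad \hat\xi_i=\mathbb E[\xi_i|z].$$

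Then $\phi=\varphi+O(\delta)$. Cauchy–Schwarz, subadditivity of entropy and Pinsker's inequality give

$$\varphi^2\le\frac1N\sum_i\mathbb E\hat\xi_i^2\le2x.\tag{13}$$

The function $\varphi$ is continuous. Let $t_*$ be the last time at which $|\varphi|\ge\phi_1$, and first suppose that $t_*<T$. On $[t_*,T]$ write $g=g(\varphi)$. There,

$$|g|\le\eta|\varphi|/2,\qquad |u-x|\le\eta x+O(\delta),\qquad c_i=g\hat\xi_i+O(\delta).$$

For small $\delta$, Lemma 5 applies with $G=|g|+O(\delta)$, and $u(t_*)\ge\phi_1^2/5$.

Let $\chi=N^{-1}\sum_i\mathbb E\tau_i\hat\xi_i=N^{-1}\sum_i\mathbb E\tau_i\xi_i$. By (13) and Jensen's inequality,

$$\frac1N\sum_i\mathbb E(1-\tau_i^2)c_i^2\le g^2(2x-\chi^2)+O(\delta).$$

To compare $\chi$ with $\varphi$, note that

$$\sum_i\mathbb E\,\xi_i\big[\tanh(\theta_i+g_i\xi_i)-\sigma_i\big]=-2\sum_{\xi,\text{ flips }e}\alpha(\xi,e)\,\xi_i\sigma_i .$$

The factor $\xi_i\sigma_i$ changes sign when $e$ is reversed. By (12) and Cauchy–Schwarz, the right side has absolute value at most $\sqrt{8N(D+\epsilon)}$. Hence $|\chi-\varphi|\le G+\sqrt{8(D+\epsilon)/N}$.

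Now use $\chi^2\ge(1-\eta)\varphi^2-(\chi-\varphi)^2/\eta$ and $g^4/\eta\le\eta g^2\varphi^2$. With $X=2(1+C\eta)u_+$, we obtain

$$\frac1N\sum_i\mathbb E(1-\tau_i^2)c_i^2+\frac{CG^4}\eta\le g^2(X-\varphi^2)+C\eta\frac{D+\epsilon}N+O(\delta).$$

Elementary maximization gives

$$\max_\varphi\ g(\varphi)^2(X-\varphi^2)=c_*X^k,\qquad\text{attained at }\varphi^2=(1-1/k)X.\tag{14}$$

Set $u_0=q_0^2/2$. Define $\psi(u)=u$ for $u\le u_0$, and continue it with $\psi'(u)=(u_0/u)^{k/2}$ for $u>u_0$. Take $\rho=\psi'(u)$ in (9). Then $\rho^2(2u_+)^k\le q_0^{2k}$, so

$$-\frac{d}{dt}\psi(u)\le(1+C\eta)\Big[\frac DN+\frac{c_*q_0^{2k}}4\Big]+\frac{C\epsilon}{\eta N}+O(\delta).$$

At an operation, $\psi(u)$ decreases by at most $D_{\rm op}/N$. Integrating from $t_*$ to $T$ and using $\psi(u)\le u$ gives

$$\psi(\phi_1^2/5)\le(1+C\eta)\Big[\frac{\mathcal D+\mathcal I_T}N+\frac{c_*Tq_0^{2k}}4\Big]+\frac{C\mathcal E}{\eta N}+O(\delta).$$

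If $t_*=T$, this inequality follows directly from (13).

Average over the tubes with Lemma 4. Let $N\to\infty$ and then $\delta\to0$. By (6),

$$\liminf_{N\to\infty}\frac{\mathcal W_*}N\ge\frac{\psi(\phi_1^2/5)}{1+C\eta}-\frac{q_0^2}{2(k-2)}.$$

As $T\to\infty$, we have $\psi(\phi_1^2/5)\sim\frac{k}{2(k-2)}q_0^2$. Since $\eta$ is arbitrary, the lower bound follows. ∎

### E. Driving Without Feedback

*Proof of Theorem 3.* Condition on $\zeta,\xi^2,\dots,\xi^p$. The estimates below are uniform in these variables and in the fields. Each alignment has a martingale part of variance $O(1/N)$ and drift

$$-\phi^\mu+\frac1N\sum_i\xi_i^\mu\tanh\Big(\beta h_i(t)+\sum_{\mu'} g(\phi^{\mu'})\xi_i^{\mu'}\Big)+O(1/N).$$

The main term is uniformly Lipschitz in the alignments. At any deterministic argument it differs from its average over $\xi^1$ by $O(N^{-1/2})$ in $L^1$. The initial alignments concentrate at $(\phi_*,0,\dots,0)$. By Gronwall's inequality, the alignments stay within $o(1)$ in $L^1$ of the solution of the averaged equation.

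For every $\theta$,

$$\tfrac12\big[\tanh(g+\theta)+\tanh(g-\theta)\big]=\frac{\sinh2g}{\cosh2g+\cosh2\theta}\le\tanh|g|.$$

Therefore $\varphi=\mathbb E\phi^1$ satisfies $\varphi+\dot\varphi\le\tanh|g(\varphi)|+o(1)$.

Let $J(a,b)=(a-b)(\operatorname{artanh}a-\operatorname{artanh}b)$. This is a symmetrized relative entropy, so it is nonnegative and jointly convex. The entropy production rate is

$$\dot\Sigma=\sum_i\mathbb E\,J\big(\xi_i\tanh(\theta_i+g_i\xi_i),\ \xi_i\mathbb E[\sigma_i|\xi,\sigma_{-i}]\big)\ \ge\ NJ(\varphi+\dot\varphi,\varphi).$$

Put $B(\varphi)=\int_0^{\varphi_+}(\operatorname{artanh}-g)_+$. The last two inequalities give $\dot\Sigma/N\ge-\frac d{dt}B(\varphi)-o(1)$. By Fano's inequality applied to each bit, the final information is at least $N\int_0^{|\varphi_T|}\operatorname{artanh}\ge NB(\varphi_T)$. Adding the two contributions proves the bound. Finally, $B>0$ because $g(\phi)=o(\phi)$ near zero. ∎

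## V. An Optimal Control Strategy

We now prove the upper bound in Theorem 1. Each neuron receives its own register, which takes $n$ equally spaced values on the circle $\mathbb R/\mathbb Z$. Here $n$ is even and $n\ge T^3$. The resting law is uniform, and all registers follow the same schedule.

We first solve a *single site problem*. One neuron $\sigma$, with register $y$, feels the dimensionless field $\theta_t(y,\zeta)+g(\phi_t)\xi$, where $\phi_t=\mathbb E\xi\sigma$. In a first, forgetting stage, $\xi$ is a bit of $\xi^1$. In a second, recall stage, $\xi$ and $\zeta$ are corresponding bits of $\xi^2$ and of the cue. The single site cost is defined as in (3).

**Lemma 6.** *Fix a single site schedule with bounded fields and finitely many operations. Suppose that its forgetting stage does not use $\zeta$ and ends with $(\sigma,y)$ uniform and independent of the old pattern bit. If $p=o(N^{k-1})$, then running this schedule at every neuron gives a cost $\mathcal W/N$ that converges to the single site cost.*

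The proof is in the Appendix. In this section, constants may depend on $k,\beta,\gamma$ and the function $s$ chosen below, but not on $T$ or $n$. We take $T$ large.

### A. Reference States

Choose a smooth $s:\mathbb R/\mathbb Z\to[-1,1]$ with $s(y+\frac12)=-s(y)$ and $|s|=1$ outside a set of small measure $\varepsilon$. Let $S$ be its primitive with $S(y+\frac12)=-S(y)$, and put $\varsigma=\int s^2\ge1-\varepsilon$.

For parameters $(q,a,b)$ and a field $g$, define a density for $(\sigma,y)$ given $(\xi,\zeta)$ by

$$\pi=w\,\frac{1+\sigma m}2,\qquad w=1+q\,\xi s(y),\qquad m=\tanh(\theta^0+g\xi),\qquad\tanh\theta^0=a\,s(y)+b\,\zeta .$$

On the grid, $\pi/n$ is exactly normalized, and we also call this law $\pi$. The parameter $q$ measures what the register knows about the pattern. The parameters $a$ and $b$ measure how strongly the neuron follows the register and the cue.

Let $\Phi(\phi)=\mathbb E_\pi\xi\sigma$, computed on the continuous circle with $g=g(\phi)$. Then

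$$\Phi(0)=aq\varsigma+b(1-2\gamma),\qquad\Phi'(\phi)=g'(\phi)\,\mathbb E_\pi(1-m^2).$$

We use two regimes in which $|\Phi'|\le1/4$.

* *Strong pinning.* Here $b=0$ and $a=a_1$. If $a_1<1$ is close enough to $1$ and $\varepsilon$ is small, the bound holds on $[-1,1]$ for all $q\in[0,1)$.
* *Weak alignment.* Choose $0<q_1<a_1\phi_*$ so that $4q_1<1$ and $|g'|\le1/4$ on $[-4q_1,4q_1]$. For $0\le q,b\le q_1$ and $|a|+b<1$, the map $\Phi$ sends this interval into its interior and obeys the bound there.

In each regime $\Phi$ has a unique fixed point $\bar\phi$ in the stated interval. It depends smoothly on the parameters, and the two definitions agree where both apply. Moreover $\bar\phi=\Phi(0)+O(|\Phi(0)|^{k-1})$, and $\bar\phi\ge\Phi(0)$ whenever $\Phi(0)\ge0$.

At $(q,a,b)=(a_1\phi_*,a_1,0)$ we have $\bar\phi=\phi_*$. The corresponding density is

$$\pi_*=\tfrac12(1+\phi_*\xi\sigma)\big(1+a_1\sigma s(y)\big).$$

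### B. The Protocol

We use two operations that satisfy (2) with equality. A *measurement* draws $y'$ with probability $(1+a_1\sigma s(y'))/n$ and releases heat $\ln(1+a_1\sigma s(y'))$. A *reset* replaces $y$ by a fresh uniform value and releases heat $-\ln(1+a\sigma s(y))$, at the current value of $a$.

The protocol begins with a measurement. This turns the initial state into $\pi_*$ and produces no entropy. Let $a_*=\sqrt{1-1/k}$, as suggested by (14). The parameters $(q,a,b)$ then follow the paths

$$\text{forgetting:}\quad(a_1\phi_*,a_1,0)\to(q_1,a_1,0)\to(q_1,a_*,0)\Rightarrow(q_0,a_*,0)\to(q_0,-a_*,0),$$

$$\text{recall:}\quad(0,0,0)\to(0,0,q_1)\to(q_1,a_1,0)\to(a_1\phi_*,a_1,0).$$

The recall stage starts from the uniform state. We join the two stages in Sec. V D.

Each of the six single arrows is traversed linearly in time $1/\lambda$. On the *main leg*, marked $\Rightarrow$, we take $\dot q=-\lambda g(\bar\phi)$. The speed $\lambda$ is fixed by the total duration:

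$$\lambda T=6+\int_{q_0}^{q_1}\frac{dq}{g(\bar\phi)}\sim\frac{q_0^{2-k}}{(k-2)\beta k(a_*\varsigma)^{k-1}}.$$

Together with (6), this gives

$$\lambda\asymp q_0^k,\qquad k\lambda^2T\sim\varsigma^{2-2k}\frac{q_0^2}{2(k-2)}.\tag{15}$$

On the main leg $\bar\phi\asymp q$. On every other leg with $\dot q\ne0$, $\bar\phi$ is bounded below by a positive constant.

The applied field is $\theta=\theta^0+\theta^1$, where $\theta^1=\lambda s/(1-a_*^2s^2)$ on the main leg and $\theta^1=0$ elsewhere. From now on $\pi$ is evaluated at the actual field $g=g(\phi_t)$.

The register drifts with velocity $v=v_0+v_1\sigma$. The functions $v_0,v_1$ of $(y,\zeta,t)$ solve

$$w\,(v_0+v_1m)=-\dot q\,\xi S\qquad\text{for both }\xi=\pm1.\tag{16}$$

When $\dot q=0$ we take $v=0$. Otherwise the two equations have a unique solution as long as $g\ne0$. This step uses the network's own field to act differently on the two values of a bit that the controller does not know.

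We realize the drift by the generator $\mathcal L$ with rates $n(1\pm v/2)$ for $y\to y\pm1/n$. On smooth functions,

$$\mathcal LF=v\,\partial_yF+O(1/n),\qquad\mathcal L^*F=-\partial_y(vF)+O(1/n).$$

The controller implements $\mathcal L$ by operations $K=1+\delta\mathcal L$ at time intervals $\delta$. It releases heat $\ln(1+\delta\mathcal L^*1(y'))$, which satisfies (2) with equality.

We first analyze the limit $\delta\to0$, in which the register releases heat at the mean rate $\mathbb E\mathcal L^*1$. In this limit the single site law $P$ solves a closed, finite system of differential equations. Its solution fixes $v$ as a function of time in advance, so the controller never has to observe $\phi$.

### C. Tracking the Reference State

Define

$$R=\mathrm{KL}(P\|\pi),\qquad\Delta=\mathbb E[\sigma|\xi,\zeta,y]-m,\qquad\tau=\tanh(\theta+g\xi),$$

where $R$ is averaged over $(\xi,\zeta)$. Each stage starts with $R=0$.

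**Lemma 7.** *Throughout both stages, $R+\int\mathbb E\Delta^2dt=O(q_0^3)$ and $|\phi-\bar\phi|=O(q_0^{3/2})$. The entropy produced along the two paths, or along initial parts of them, is at most $k\lambda^2T+O(q_0^{5/2})$ in total.*

*Proof.* We argue up to the first time at which $R$ reaches $q_0^{5/2}$, and will show that there is no such time.

Pinsker's inequality gives $|\phi-\Phi(\phi)|\le\sqrt{2R}+O(1/n)$. By contraction,

$$|\phi-\bar\phi|\le2\sqrt R+O(1/n).\tag{17}$$

By continuity, $\phi$ cannot leave the interval on which the contraction holds. Thus $g(\phi)\asymp g(\bar\phi)$ whenever $\dot q\ne0$. The velocity is therefore well defined, and $v$ and its derivatives in $y$ are $O(\lambda)$.

*The alignment moves slowly.* We have $\dot\phi=\mathbb E\xi\tau-\phi$. Differentiating within a leg gives

$$\ddot\phi=-\big[1-g'(\phi)\,\mathbb E(1-\tau^2)\big]\dot\phi+O(\lambda).$$

The bracket is at least $1/2$, by Pinsker's inequality and $|\Phi'|\le1/4$. Also $\dot\phi$ starts each stage at zero and jumps by $O(\lambda)$ between legs. Hence $|\dot\phi|\le C\lambda$.

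*The reference state nearly solves the dynamics.* By (16),

$$\partial_t\pi+\partial_y(v\pi)=\tfrac12\sigma wr,\qquad wr=w\,\partial_tm-\dot q\,\xi S\,\partial_ym+\partial_y\big[wv_1(1-m^2)\big].\tag{18}$$

On every leg, $r$ and $\tau-m$ are $O(\lambda)$. Using subscripts for the value of $\xi$, equation (16) also gives

$$v_1=-\dot q\,S\,\frac{w_+^{-1}+w_-^{-1}}{m_+-m_-}.$$

On the main leg, $m_+-m_-=2g(1-a_*^2s^2)(1+O(g^2))$. Hence $wv_1(1-m^2)=-(\dot q/g)S(1+O(q))$, and the error may be differentiated in $y$. On this leg we also have $|\dot q|+|\dot g|\le C\lambda q$, because $k\ge3$, and $\tau-m=\lambda s+O(\lambda q)$. Since $-\dot q/g=\lambda g(\bar\phi)/g(\phi)$, we conclude that

$$|\tau-m-r|\le C\lambda\big(q+|\phi-\bar\phi|/q\big)\qquad\text{on the main leg.}\tag{19}$$

*Relative entropy.* Let $\Gamma=\operatorname{artanh}(m+\Delta)-\operatorname{artanh}m$. Neuron flips contribute $\mathbb E(\tau-m-\Delta)\Gamma$ to $\dot R$. By $\ln x\le x-1$, the register and the motion of $\pi$ together contribute at most $\mathbb E[(\mathcal L^*\pi-\partial_t\pi)/\pi]$. Since $\sigma/(1+\sigma m)=(\sigma-m)/(1-m^2)$, equation (18) gives

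$$\dot R\le\mathbb E\Big[(\tau-m-\Delta)\Gamma-\frac{r\Delta}{1-m^2}\Big]+O(1/n).$$

We have $\Delta\Gamma\ge\Delta^2$. As $|m|$ is bounded away from $1$, we also have $|\Gamma-\Delta/(1-m^2)|\le C\Delta\Gamma$. For small $\lambda$ it follows that

$$\dot R+\tfrac12\mathbb E\Delta^2\le C\sup|\tau-m-r|^2+O(1/n).$$

The six ordinary legs contribute $O(\lambda)=O(q_0^3)$ to the integral of the right side. On the main leg, (17) and (19) bound the right side by $C\lambda^2(q^2+R/q_0^2)+O(1/n)$. By (15),

$$\int_{\rm main}\lambda^2q^2dt\le C\lambda\int_{q_0}^{q_1}q^{3-k}dq=O(q_0^3),\qquad\frac{\lambda^2T}{q_0^2}=O(1),\qquad \frac Tn=O(q_0^3).$$

Gronwall's inequality now gives $R+\int\mathbb E\Delta^2dt=O(q_0^3)$. In particular $R$ never reaches $q_0^{5/2}$. With (17), this proves the first assertion.

*Entropy production.* Up to a constant, $\Sigma+R$ is the mean heat minus $\mathbb E\ln\pi$. Neuron flips change it at rate $\mathbb E(\tau-m-\Delta)\theta^1$. The remaining terms are $\mathbb E[\mathcal L^*1-\mathcal L\ln\pi-\partial_t\ln\pi]$. By (18),

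$$\frac d{dt}(\Sigma+R)=\mathbb E\Big[(\tau-m-\Delta)\theta^1-\frac{r\Delta}{1-m^2}\Big]+O(1/n).$$

On the main leg $(\tau-m)\theta^1\le k\lambda^2+C\lambda^2q$, because $1-a_*^2=1/k$. Elsewhere this product vanishes. By Cauchy–Schwarz and the bounds just proved, both $\int_{\rm main}\lambda^2q\,dt$ and $\int\lambda\,\mathbb E|\Delta|\,dt$ are $O(q_0^{5/2})$. Integration proves the second assertion. ∎

### D. Total Cost

Freeze the schedule $(\theta,v)$ just constructed, and take a small $\delta>0$. At fixed $T$ and $n$, the resulting dynamics is a first order splitting scheme for a finite system of Lipschitz differential equations. Its law and its accumulated heat converge uniformly in time as $\delta\to0$. For small $\delta$, it therefore inherits the bounds of Lemma 7 on $R$, on $\phi-\bar\phi$ and on $\Sigma$.

On the last forgetting leg, $\bar\phi$ passes from about $a_*\varsigma q_0$ to about $-a_*\varsigma q_0$. Hence $\phi$ crosses zero. Stop at the first crossing and reset the register.

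The forgetting stage is invariant under $(\xi,\sigma,y)\mapsto(-\xi,-\sigma,y+\frac12)$, so $\mathbb E\sigma=0$. Since also $\mathbb E\xi\sigma=0$, the state after the reset is exactly uniform and independent of $\xi$. This is the hypothesis of Lemma 6. We wait out the unused time at zero field, at no cost, and then run the recall stage.

The reset produces entropy $\mathrm{KL}(P\|\pi_0)$, where $\pi_0=(1+a\sigma s)/2$. At that moment $\ln(\pi/\pi_0)=\ln(1+q_0\xi s)+O(q_0^{k-1})$. By Pinsker's inequality,

$$\mathrm{KL}(P\|\pi_0)\le R+\mathrm{KL}(\pi\|\pi_0)+Cq_0\sqrt R\le\frac{q_0^2}2+O(q_0^{5/2}).$$

At the end of recall we reset once more. The entropy produced by this reset and the final relative entropy in (3) add up to $\mathrm{KL}(P\|\pi_*)$. Here $\ln(\pi/\pi_*)=O(|\phi-\phi_*|)=O(q_0^{3/2})$, so the same estimate gives $\mathrm{KL}(P\|\pi_*)=O(q_0^3)$.

By Lemmas 6 and 7 and equation (15),

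$$\limsup_{N\to\infty}\frac{\mathcal W_*}N\le\Big[\frac12+\frac{\varsigma^{2-2k}}{2(k-2)}+o(1)\Big]q_0^2\qquad(T\to\infty).$$

Letting $\varepsilon\to0$ gives the coefficient $\frac{k-1}{2(k-2)}$. This completes the proof of Theorem 1. ∎

## VI. Discussion

For large DenseAMs of order $k\ge3$ below saturation, the optimal cost of slow blind switching is given by (5). Its leading term depends on neither the load nor the corruption fraction $\gamma<1/2$. With feedback, recalling the new memory is a lower order expense, and the leading cost comes entirely from leaving the old one. In the optimal strategy, a fraction $(k-2)/(k-1)$ of this cost is paid in a single final erasure.

The mechanism is the one that gives these networks their capacity. A pattern with alignment $\phi$ exerts a field of order $\phi^{k-1}$. This keeps weakly aligned patterns from interfering with recall. It also prevents the network from quickly taking back a weak record of a pattern. To halve the optimal cost one must run $2^{k-1}$ times more slowly.

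At fixed load, Theorem 3 shows that the pulses of [4], which contain only the new cue, do not become reversible under slow driving if $N\to\infty$ is taken first. No other schedule of fields independent of the old pattern does either.

Our results assume fixed couplings and temperature, and neurons that change only by Glauber flips. They do not cover a controller that keeps a permanent record of the old pattern free of charge, and we have not treated $k=2$. The matching upper bound uses an ideal fast controller and takes $N\to\infty$ first. It remains open whether Theorem 2 is sharp when $T$ grows as a power of $N$, and how much spin glass effects add to the lower bound at saturation.

## Appendix: The Mean Field Limit

Let $X(\sigma)\in\mathbb R^N$ be the crosstalk vector with entries $X_i=\sum_\mu g_i^\mu\xi_i^\mu$, where the sum runs over all patterns except the active one.

**Lemma 8.** *If $p=o(N^{k-1})$, there are $c,C>0$ such that, uniformly in a fixed $\sigma$,*

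$$\mathbb E\exp\big(c\min\{|X|^2,N\}\big)\le e^{o(N)},\qquad\text{and}\qquad\mathbb E\max_\sigma|X|^2\le CN.$$

*Proof.* Consider one pattern $\xi$ with alignment $\phi$, and put $u=|\phi|+2/N$. Given $\phi$, the number $g_i$ depends only on $\xi_i\sigma_i$. The contribution of this pattern to $X$ is therefore $A\xi+A'\sigma$, with $|A|\le Cu^{k-1}$ and $|A'|\le Cu^{k-2}/N$.

For a unit vector $v$, let

$$Z=\sqrt N\,v\cdot(A\xi+A'\sigma),\qquad Y=1+(v\cdot\xi)^2+N\phi^2.$$

Then $\mathbb EZ=0$, because $g_i$ does not depend on $\xi_i$. Also $|Z|\le Cu^{k-2}Y$ and $u^2\le CY/N$. By (7) and Cauchy–Schwarz, $\mathbb Ee^{Y/8}\le2$.

Fix $L,u_1>0$ with $Lu_1^{k-2}\le c_1$, where $c_1\le1$ is a small constant. On the event $u\le u_1$ we have $|LZ|\le Y/16$. Therefore

$$\mathbb E[e^{LZ};u\le u_1]\le1+L\,\mathbb E[|Z|;u>u_1]+L^2\,\mathbb E[Z^2e^{Y/16}]=1+O(N^{2-k}).$$

Here the middle term is exponentially small by Hoeffding's inequality. The product over the patterns is $e^{o(N)}$. A $1/2$-net of the unit sphere with at most $5^N$ points now gives

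$$\Pr\big(|X|\ge x\sqrt N,\ \text{all }u\le u_1\big)\le5^Ne^{-LxN/2+o(N)}.$$

With $u_1=3$ the truncation is vacuous. A union bound over $\sigma$ and integration in $x$ then prove the second claim.

For fixed $x\in(0,1]$, take $L=6/x$ and $u_1=c_1x/6$. Bound the probability that some $u$ exceeds $u_1$ by Hoeffding's inequality. This gives $\Pr(|X|\ge x\sqrt N)\le e^{-cx^2N+o(N)}$, with $c$ independent of $x$. Summing over an arbitrarily fine finite grid of values of $x$ proves the first claim. ∎

*Proof of Lemma 6.* Let $\mathsf P$ be the joint law of the patterns, the cue and the true path. Let $\mathsf P'$ be the corresponding law when every site evolves independently according to the single site dynamics. Write $\phi^{\rm act}$ for the empirical alignment with the active pattern, and $\phi_t$ for its single site value. Constants here may depend on the schedule.

Under $\mathsf P'$, the configuration at any one time is independent of the inactive patterns. During recall this uses the hypothesis on the end of the forgetting stage. Put

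$$F=N(\phi^{\rm act}-\phi_t)^2+\min\{|X|^2,N\}.$$

By Lemma 8, Hoeffding's inequality and Cauchy–Schwarz, $\mathbb E_{\mathsf P'}e^{cF}\le e^{o(N)}$ uniformly in time, for some $c>0$.

Let $\mathcal K_t$ be the relative entropy of $\mathsf P$ with respect to $\mathsf P'$ up to time $t$. The initial laws and the operations coincide. The flip rates under $\mathsf P'$ are bounded below, and $\ell(a|b)\le(a-b)^2/b$. Together with (7), this gives

$$\dot{\mathcal K}_t\le C\,\mathbb E_{\mathsf P}(F+1)\le C\mathcal K_t+o(N).$$

Hence $\mathcal K_T=o(N)$ and $\mathbb E_{\mathsf P}F=o(N)$, uniformly in time. Thus $|X|/\sqrt N$ tends to zero in probability. By the second claim of Lemma 8, it also tends to zero in $L^1$.

The cost (3) can be written as

$$\mathcal W=\mathbb E_{\mathsf P}\big[Q+\ln(\Pi_1\otimes\nu)(z_0)-\ln(\Pi_2\otimes\nu)(z_T)\big].$$

A neuron in total dimensionless field $\Theta$ releases heat at the mean rate $(\tanh\Theta-\sigma_i)\Theta$, which is globally Lipschitz in $\Theta$. Replacing the true fields by the single site fields therefore changes the heat rate by at most

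$$C\,\mathbb E_{\mathsf P}\big[N|\phi^{\rm act}-\phi_t|+1+\sqrt N|X|\big]=o(N).$$

After this replacement, the heat rate, the heat of each operation and the two boundary terms are sums of bounded single site functions. The summands are independent under $\mathsf P'$. By (7) and Hoeffding's lemma, the expectations of each sum under $\mathsf P$ and $\mathsf P'$ differ by $O(\sqrt{N\mathcal K_T})=o(N)$. Under $\mathsf P'$ the total is $N$ times the single site cost. ∎
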